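# Intervals of Center-Outward Ranks and Signs: spanning trees in dimension $d$ and SLE$_2$ in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one observation of a univariate sample is moved from $x$ to $y$, the ranks that change are those of the observations between $x$ and $y$. The same experiment defines *intervals* for the measure transportation ranks and signs of Hallin et al. (2021). We determine their law. For i.i.d. observations with a density, in every dimension and for every sample size, an interval is exactly a loop-erased random walk, conditionally on a convex interpolation of the ranks. All intervals are paths of one weighted random spanning tree.

In the plane we obtain scaling limits. If the density is almost everywhere continuous, moving one observation changes only $o_P(n)$ center-outward ranks. Near almost every starting point, at scales shrinking slowly enough, the observations concerned trace an explicit linear image of whole-plane SLE$_2$, a random curve of dimension $5/4$. No moment or support condition is needed.

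For a uniform sample on a bounded convex planar domain, we also obtain the global limit. The sample may be matched with a second uniform sample, or with any grid that equidistributes on the domain at a polynomial rate. The limit is that of the uniform spanning tree with free boundary, and is conformally invariant. This establishes, for quadratic cost and that boundary condition, the behavior conjectured by Caracciolo, Sicuro and Sportiello. For two different convex domains whose transport map is smooth up to the boundary, the same holds in the Hessian metric of the transport potential.

*Keywords:* multivariate ranks, random assignment, cyclical monotonicity, uniform spanning tree, loop-erased random walk, conformal invariance.

## 1. Introduction

An ordering tells us which points lie between two given ones. On the real line, this information can be read from the ranks. Move one observation from $x$ to $y$ and rank the sample again: another observation receives a new rank exactly when it lies between $x$ and $y$.

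This description does not mention left or right, so it makes sense for any concept of rank. Hallin, del Barrio, Cuesta-Albertos and Matrán (2021), building on Chernozhukov et al. (2017), order a sample in $\mathbb R^d$ by assigning it optimally to a grid. They show that the resulting ranks and signs are distribution-free and satisfy a Glivenko–Cantelli theorem. We ask what the intervals of this ordering are.

### 1.1. Ranks, intervals, and sensitivity

Statistically, an interval lists the ranks that are altered by a single gross error. Computationally, it is the augmenting path along which an optimal assignment is updated.

Since empirical ranks converge to a deterministic map, one might expect intervals to settle on deterministic sets, as they do for $d=1$. In the plane they remain random. We prove three results.

**(ST)** (spanning tree) *For every $d$ and every density, the intervals are, given a convex interpolation of the ranks, the paths of a random spanning tree with explicit weights* (Theorem 2.1).

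**(LU)** (local universality) *For $d=2$ and an almost everywhere continuous density, a center-outward interval contains a vanishing fraction of the sample. Magnified slowly enough around a typical endpoint, it converges to a linear image of SLE$_2$* (Theorem 3.1).

**(CI)** (conformal invariance) *Let $d=2$, let the sample be uniform on a bounded convex domain, and let the grid equidistribute on a bounded convex domain at a polynomial rate. If the transport map is smooth up to the boundary, entire intervals converge to the paths of the continuum uniform spanning tree* (Theorem 3.2).

The limits do not depend on the fine structure of the grid. In particular, regular and random grids give the same limit.

### 1.2. Earlier work

(a) *Measure transportation ranks.* Hallin et al. (2021) interpolate ranks by piecewise affine convex functions computed from shortest paths. The member of that family used here is due to Ndiaye (2025), who showed that the rank of an added observation is constant on the cells of a polyhedral partition. González-Sanz et al. (2026) study the influence function of transport quantiles, the population counterpart of our question.

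(b) *Trees in assignment problems.* It is known that the optimal matchings of $n$ points into $n+1$ points fit together into a tree; see Sturmfels and Zelevinsky (1993) and Loho and Smith (2020). Caracciolo, Sicuro and Sportiello (2026) study such trees and conjecture a link with uniform spanning trees and SLE$_2$ for random points in the plane. Caracciolo et al. (2021) had found numerical evidence of conformal behavior in a lattice matching model. Theorem 3.2 proves this link for quadratic cost, convex domains and free boundary, in the sense of joint convergence of finitely many paths.

(c) *Exact computations for random assignments.* For i.i.d. cost matrices, Mordant (2026) changes variables to shortest-path dual potentials and obtains a matrix-tree factor. Our proof of Theorem 2.1 is a computation of the same kind. Xu (2026) gives an exact identity for expected matching costs. Those papers, like Ambrosio, Stra and Trevisan (2019), concern the cost of the matching.

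(d) *Planar walks and trees.* We rely on Schramm (2000), Lawler, Schramm and Werner (2004), and Yadin and Yehudayoff (2011). Convergence of harmonic functions on orthogonal tilings is due to Gurel-Gurevich, Jerison and Nachmias (2020) and Bou-Rabee and Gwynne (2024). Basok et al. (2025) treat graphs generated by converging convex potentials. Lemmas C.1–C.3 are a variant of these results, proved here in the form we need.

### 1.3. Outline of the paper

Section 2 defines intervals and gives their exact law. Section 3 states the planar limits, and Section 4 lists what remains open. Appendix A collects the results we borrow. The proofs are in Appendices B–D.

### 1.4. Notation

We write $B(z,r)$ for an open disc, $|\cdot|$ for the Euclidean norm or the length of a segment, and $\mathcal H^{k}$ for Hausdorff measure. The spherical uniform distribution on the unit disc is $\mathrm U_2$, and $W_2$ is the quadratic Wasserstein distance. Curves are compared in the uniform distance up to reparametrization, and compact sets in the Hausdorff distance. Convergence in law is denoted by $\Rightarrow$.

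## 2. Intervals and spanning trees in $\mathbb R^d$

### 2.1. Cells, walls, and intervals

Fix distinct gridpoints $g_0,\dots,g_n\in\mathbb R^d$. Repeated points can be separated by the tie-breaking device of Hallin et al. (2021). Let $Z_1,\dots,Z_n$ be i.i.d. with distribution $\mathrm P$ and density $f$, and add one observation at a location $z$ of our choice.

The empirical center-outward distribution function is the bijection from $(z,Z_1,\dots,Z_n)$ to the grid that minimizes the sum of squared distances. Equivalently, it maximizes the sum of inner products. We call the gridpoint assigned to an observation its *rank*; it encodes both the center-outward rank and the sign.

**Definition 2.1.** The *interval* $I_n(x,y)$ is the set of those $Z_i$ whose rank for $z=x$ differs from their rank for $z=y$.

Let $V_j$ be the maximum of $\sum_i\langle Z_i,g_{\pi(i)}\rangle$ over the bijections $\pi:\{1,\dots,n\}\to\{0,\dots,n\}\setminus\{j\}$. The maximizer $\pi_j$ is a.s. unique. Put
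$$
\psi_j:=V_0-V_j,\qquad \phi_n(z):=\max_j\big(\langle z,g_j\rangle-\psi_j\big).
$$
The *cell* $C_j$ is the polyhedron on which index $j$ attains this maximum. If $z$ lies in the single cell $C_{j(z)}$, then $z$ has rank $g_{j(z)}$ and the other observations are ranked by $\pi_{j(z)}$.

Call $W_{kl}:=C_k\cap C_l$ a *wall*, and give the pair $\{k,l\}$ the conductance
$$
w_{kl}:=\frac1{|g_k-g_l|}\int_{W_{kl}}f\,d\mathcal H^{d-1}.\tag{2.1}
$$

### 2.2. The exact law

**Theorem 2.1.** *Let $d\ge1$, $n\ge1$, and let $f$ be any density.*

*(i) Almost surely, each set $e_i:=\{\pi_j(i):0\le j\le n\}$ has two elements and $Z_i\in W_{e_i}$. The pairs $e_1,\dots,e_n$ are the edges of a spanning tree $T_n$ of $\{0,\dots,n\}$.*

*(ii) Conditionally on $\psi=(\psi_j)$, the probability that $T_n=t$ is proportional to $\prod_{e\in t}w_e$. Given $\psi$ and $e_1,\dots,e_n$, the observations are independent, and $Z_i$ has density proportional to $f$ on $W_{e_i}$.*

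*(iii) For fixed $x$ and $y$, the interval $I_n(x,y)$ a.s. consists of the observations whose edges form the path from $j(x)$ to $j(y)$ in $T_n$. Given $\psi$, this path is a loop-erased random walk with conductances (2.1).*

Thus an interval is itself ordered. We write $\gamma_n(x,y)$ for the polygonal line that starts at $x$, visits the points of $I_n(x,y)$ in this order, and ends at $y$. For $d=1$, the cells are the gaps between order statistics and $T_n$ is a path.

## 3. Scaling limits in the plane

From now on $d=2$. The curves SLE$_2$ are recalled in Appendix A.

### 3.1. Center-outward ranks and signs

Let the grids lie in the unit disc, with empirical distributions converging weakly to $\mathrm U_2$. Let $\mathbf F_\pm=\nabla\phi$ be the center-outward distribution function of $\mathrm P$.

Call $x$ *regular* if $f$ is continuous and positive at $x$, and $\phi$ has a second-order expansion at $x$ with positive definite Hessian $H$. If $f$ is a.e. continuous, then $\mathrm P$-almost every point is regular. This follows from Alexandrov's theorem and the Jacobian equation of McCann (1997).

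A deterministic sequence $\rho_n\to0$ of positive numbers is *admissible* at a regular point $x$ if, uniformly on bounded sets and in probability,
$$
\rho_n^{-2}\big\{\phi_n(x+\rho_nz)-\phi_n(x)-\rho_n\langle \mathbf F_\pm(x),z\rangle\big\}\longrightarrow\tfrac12\langle Hz,z\rangle .\tag{3.1}
$$

**Proposition 3.1.** *Let $x$ be regular and $\rho_n\to0$.*

*(i) There is a sequence $r_n\to0$ such that $\rho_n$ is admissible whenever $\rho_n\ge r_n$.*

*(ii) The sequence $\rho_n$ is also admissible if $n\rho_n^2\to\infty$ and the Glivenko–Cantelli error $\max|g_{\pi_0(i)}-\mathbf F_\pm(Z_i)|$, taken over the $Z_i$ in a fixed neighborhood of $x$, is $o_P(\rho_n)$.*

**Theorem 3.1.** *Let the grids be as above.*

*(i) If $f$ is a.e. continuous, then $\#I_n(x,y)/n\to0$ in probability for all $x,y\in\mathbb R^2$.*

*Now let $x$ be regular, let $\rho_n$ be admissible at $x$, and put $M_n(z):=\rho_n^{-1}H^{1/2}(z-x)$.*

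*(ii) For every fixed $y\neq x$, the sets $M_n(I_n(x,y))$ converge in law, as compact subsets of the Riemann sphere, to whole-plane SLE$_2$ from $\infty$ to $0$.*

*(iii) For $b\ne0$ and $y_n=M_n^{-1}(b)$, the curves $M_n(\gamma_n(x,y_n))$ converge in law to the scaling limit of loop-erased random walk from $0$ to $b$ on the square lattice. This limit is a simple arc of Hausdorff dimension $5/4$.*

On the line, the fraction in (i) tends to the probability of the segment between $x$ and $y$. Parts (ii) and (iii) are an asymptotic form of distribution-freeness: $\mathrm P$ enters only through the matrix $H$.

### 3.2. Conformal invariance

We first recall the continuum tree. Let $D$ be a Jordan domain and $a_1,a_2,\dots$ a dense sequence of distinct points of $D$. Put $S_0:=\partial D$. Given $S_{k-1}$, let $\beta_k$ be radial SLE$_2$ in $D\setminus S_{k-1}$, joining $a_k$ to a boundary point chosen according to harmonic measure from $a_k$. Put $S_k:=S_{k-1}\cup\beta_k$. The $\beta_k$ are the branches of the *wired* tree.

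For distinct $x,y\in D\setminus\{a_1,a_2,\dots\}$, define
$$
\Gamma(x,y):=\Big\{p\in\overline D:\ \text{for each }\varepsilon>0,\text{ some }S_k\cup\overline B(p,\varepsilon)\text{ meets every path from }x\text{ to }y\Big\}.
$$
This is the path from $x$ to $y$ in the dual, or *free*, tree. The construction commutes with conformal maps. It therefore makes sense for a Riemannian metric on $D$, through an isothermal chart.

**Theorem 3.2.** *Let $\Omega,\Omega'\subset\mathbb R^2$ be bounded, convex and open, and let $\mathrm P$ be uniform on $\Omega$. Assume that:*

- *the grids lie in $\overline{\Omega'}$, are deterministic or independent of the sample, and are at $W_2$-distance $O_P(n^{-\alpha})$ from the uniform distribution on $\Omega'$, for some $\alpha>0$;*
- *the convex potential $\phi$ transporting $\mathrm P$ to that distribution extends smoothly from $\Omega$ to a neighborhood of $\overline\Omega$.*

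*Let $\beta_k$ and $\Gamma$ be the continuum objects for $\Omega$ with the metric $D^2\phi$. Then the following hold jointly.*

*(i) Within $\Omega$, the walls that contain no observation form a forest attached to $\partial\Omega$. Let $\beta_k^n$ be its branch from the vertex nearest to $a_k$, stopped on reaching $\partial\Omega\cup\beta_1^n\cup\dots\cup\beta_{k-1}^n$. Then $(\beta^n_k)_{k\ge1}\Rightarrow(\beta_k)_{k\ge1}$ as curves.*

*(ii) For any finite collection of pairs $(x,y)$ as above, $I_n(x,y)\Rightarrow\Gamma(x,y)$ as compact sets.*

When $\Omega'=\Omega$, we have $\phi(z)=|z|^2/2$ and the metric is Euclidean. With an i.i.d. grid, this is the classical random Euclidean assignment problem, on the square for instance. The smoothness assumption also holds whenever both domains have smooth boundaries of positive curvature (Delanoë 1991; Caffarelli 1996; Urbas 1997).

## 4. Conclusions and perspectives

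In the plane, center-outward ranks converge to a deterministic map, while their response to a single observation stays random and is confined to a thin set. Several questions are left open.

*(i)* For the reference distribution $\mathrm U_2$, our scaling limits are local. We have not proved that an entire interval with fixed endpoints converges. For non-uniform densities we expect the loop-erasure of a diffusion with drift.

*(ii)* The dimension $5/4$ suggests that $\#I_n(x,y)$ is of order $n^{5/8}$. We have proved only that it is $o_P(n)$.

*(iii)* Theorem 2.1 holds in every dimension. What are the scaling limits for $d\ge3$?

*(iv)* The jackknife is built on perturbations of one observation. Does the randomness of intervals bias it for center-outward rank statistics?

## Appendix A. Spanning trees and SLE$_2$ in brief

A *network* is a finite connected graph with conductances $c_e>0$. Its random walk chooses edges proportionally to $c_e$. Its random spanning tree equals $t$ with probability proportional to $\prod_{e\in t}c_e$. Subdividing an edge while keeping its total resistance changes neither the hitting distributions on the old vertices nor the law of the tree paths between them. We use the following facts; see Lyons and Peres (2016, Chapters 4 and 10).

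**(T1)** (Wilson 1996) Given the subtree spanned by some vertices, the branch from another vertex is the loop-erasure of a random walk stopped on that subtree.

**(T2)** (Feder and Mihail 1992) If a set of vertices is merged into one, the tree of the merged network can be coupled so as to be a subset of the tree of the original network.

**(T3)** In a planar network, the duals of the edges outside the tree form the random spanning tree of the dual network, with conductances $1/c_e$.

Radial SLE$_2$ in the unit disc is a simple curve joining a boundary point to $0$. It meets the boundary only at that point, a.s. misses any other given point, and has dimension $5/4$ (Rohde and Schramm 2005; Beffara 2008). In other simply connected domains it is defined by conformal mapping. Whole-plane SLE$_2$ from $\infty$ to $0$ is its limit in law in $B(0,R)$ as $R\to\infty$, with a uniform boundary point.

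**(YY)** (Yadin and Yehudayoff 2011) *Let a sequence of networks be drawn without crossings in the closed unit disc, with a vertex at $0$ and with edge diameters tending to zero. Suppose that the walks from $0$, stopped on the circle, converge in law as curves to Brownian motion. Then their loop-erasures converge in law to radial SLE$_2$ with a uniform boundary point.*

This sequential form is the one used by Berestycki, Laslier and Ray (2020). The original statement concerns rescalings of a single graph along a sequence of scales. To reduce to it, make the edges polygonal. Then, recursively, attach a tiny copy of the $n$th graph, by its boundary vertices, to the starting vertex of the next one. This only adds excursions of vanishing size to the walk.

## Appendix B. Proofs for Section 2

**Proof of Theorem 2.1.** For an arbitrary $\psi\in\{0\}\times\mathbb R^n$, define cells and walls $W_e(\psi)$ as in Section 2.1. Call $(e_1,\dots,e_n;\psi)$ a *certificate* if the $e_i$ form a spanning tree of $\{0,\dots,n\}$ and $Z_i\in W_{e_i}(\psi)$ for all $i$.

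*A certificate exists.* Consider the transportation problem with gains $\langle Z_i,g_j\rangle$, supply $1$ at each observation, and demand $n/(n+1)$ at each gridpoint. The support of an extreme optimal plan is a bipartite forest without isolated vertices. A component with $a$ observations and $b$ gridpoints satisfies $a=bn/(n+1)$, which forces $b=n+1$. So the support is a tree with $2n$ edges.

Each observation has degree at least two, because its supply exceeds every single demand. Hence each has degree exactly two, and the pairs of neighbors form a spanning tree of the grid. By complementary slackness, optimal dual variables $\psi$ complete a certificate.

*It is a.s. unique.* Take any certificate, with $\phi_\psi(z):=\max_k(\langle z,g_k\rangle-\psi_k)$. Every bijection $\pi$ omitting $j$ satisfies
$$
\sum_i\langle Z_i,g_{\pi(i)}\rangle\le\sum_i\phi_\psi(Z_i)+\sum_{k\ne j}\psi_k .
$$
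Equality holds for the bijection that sends $i$ to the endpoint of $e_i$ farther from $j$ in the tree. That bijection is therefore $\pi_j$, and $V_0-V_j=\psi_j$. This proves uniqueness and (i). It also shows that $\pi_j(i)\neq\pi_k(i)$ exactly when $e_i$ lies on the path from $j$ to $k$.

*Its law.* Fix a labelled tree with edges $e_i=\{k_i,l_i\}$, and put $s_i:=\langle z_i,g_{k_i}-g_{l_i}\rangle$. The equations $\psi_{k_i}-\psi_{l_i}=s_i$ determine $\psi$. The linear map $\psi\mapsto s$ has determinant $\pm1$, since it is triangular when the vertices are ordered by their distance from $0$ in the tree. Moreover,
$$
dz_i=|g_{k_i}-g_{l_i}|^{-1}\,ds_i\,\mathcal H^{d-1}(dz_i).
$$
By Fubini's theorem, on the event that this labelled tree is the one in the certificate, $(\psi,Z_1,\dots,Z_n)$ has law
$$
d\psi\ \prod_{i=1}^n\frac{f(z_i)\,\mathbf 1\{z_i\in W_{e_i}(\psi)\}}{|g_{k_i}-g_{l_i}|}\,\mathcal H^{d-1}(dz_i).
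$$
These events partition the sample space up to a null set. Integrating out the $z_i$ gives $\prod_iw_{e_i}\,d\psi$, and every tree has $n!$ labellings. This proves (ii).

In particular, $\psi$ has a density. So a fixed point a.s. lies in only one cell, and (iii) follows from (T1). $\square$

For the same reason, a.s. no three of the affine functions defining $\phi_n$ agree on a hyperplane. Walls of positive $\mathcal H^{d-1}$-measure are thus facets shared by two full-dimensional cells. Each $Z_i$ a.s. lies in the relative interior of its wall.

## Appendix C. Walks and trees on the skeleton of a convex function

### C.1. The skeleton

Let $O\subset\mathbb R^2$ be bounded, convex and open. Let $\phi$ be smooth near $\overline O$, with $\lambda^{-1}I\le D^2\phi\le\lambda I$. Write $A$ for the cofactor matrix of $D^2\phi$, which is divergence-free, and put
$$
\sigma:=(\det D^2\phi)^{-1/2},\qquad Lh:=\operatorname{div}(\sigma A\nabla h).
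$$
Since $\sigma A=(\det D^2\phi)^{1/2}(D^2\phi)^{-1}$, the equation $Lh=0$ says that $h$ is harmonic for the metric $D^2\phi$. Fix an isothermal chart $\theta:O\to\mathbb C$ for this metric.

Let $\Phi_n$ be a maximum of finitely many affine functions. Its *faces* are the polygons on which it is affine, and its *skeleton* is the union of their edges. For an edge $e$, let $\kappa_e$ be the norm of the jump of $\nabla\Phi_n$ across $e$. Give $e$ the conductance
$$
c_e=\sigma_e\,\kappa_e/|e|,\qquad \sigma_e>0,
$$
and write $\sigma_n$ for the function equal to $\sigma_e$ on $e$. Edges may be subdivided.

**Assumption (A).** *Uniformly on compact subsets of $O$, $\Phi_n\to\phi$ and $\sigma_n-\sigma\to0$.*

This assumption is in force throughout this appendix. By convexity, the subgradients of $\Phi_n$ converge locally uniformly to $\nabla\phi$. Where they are within $\delta$ of $\nabla\phi$, faces have diameter at most $2\lambda\delta$.

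Let $\tau$ be a unit tangent along each edge, and let a prime denote differentiation in the direction $\tau$. Put
$$
\mu_n:=\sum_e\kappa_e\mathcal H^1|_e,\qquad A_n:=\tau\tau^{\!\top}\mu_n .
$$
These are the trace and the cofactor matrix of the distributional Hessian of $\Phi_n$. In two dimensions both are linear in the Hessian, so
$$
\mu_n\to\Delta\phi\,dz\quad\text{and}\quad A_n\to A\,dz\qquad\text{vaguely in }O.\tag{C.1}
$$

The gradient jumps around a vertex add up to zero. Rotating them by a right angle shows that the outgoing unit tangents at a vertex satisfy $\sum_e\kappa_e\tau_e=0$. In particular, the skeleton has no bounded component. Vertex terms also cancel when we integrate by parts along edges:
$$
\int v'\,\langle Y,\tau\rangle\,d\mu_n=-\int v\,\operatorname{tr}(DY\,dA_n).\tag{C.2}
$$
Here $v$ is Lipschitz on the skeleton, $Y$ is a smooth vector field, and $vY$ has compact support.

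Functions on vertices are extended linearly along edges. If $u$ is harmonic for the network at every vertex where a compactly supported Lipschitz function $\zeta$ is nonzero, then
$$
\int\sigma_nu'\zeta'\,d\mu_n=0.\tag{C.3}
$$

### C.2. Convergence of the walk

**Lemma C.1.** *Let $u_n$ be uniformly bounded and harmonic at the vertices of an open set $O'\subset O$. Then a subsequence converges, uniformly on compact subsets of $O'$, to a continuous function.*

**Proof.** Let $\overline B(z,2R)\subset O'$. Apply (C.3) with $\zeta=\chi^2u_n$, for a cutoff $\chi$. By Cauchy–Schwarz and (C.1), for large $n$,
$$
\int_{B(z,R)}(u_n')^2\,d\mu_n\le C.\tag{C.4}
$$

Fix $s$ with $4\lambda^2s<R$. For $t\in[2\lambda s,3\lambda s]$, let $E_t$ be the union of the faces that meet $B(z,R)$ and have gradient within $t$ of $\nabla\phi(z)$. For large $n$, $E_t$ contains $B(z,s)$, and its boundary lies in the annulus $N_s:=B(z,4\lambda^2s)\setminus B(z,s)$.

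The outer boundary of the component of $E_t$ containing $z$ is a connected union of edges. The maximum principle therefore gives
$$
\operatorname*{osc}_{B(z,s)}u_n\le\sum_{e\subset\partial E_t}\int_e|u_n'|\,d\mathcal H^1 .
$$
An edge $e$ belongs to $\partial E_t$ only for $t$ in an interval of length at most $\kappa_e$. Integrating in $t$, and using $\mu_n(N_s)\le Cs^2$ for large $n$, we get
$$
\Big(\operatorname*{osc}_{B(z,s)}u_n\Big)^2\le\frac C{s^2}\Big(\int_{N_s}|u_n'|\,d\mu_n\Big)^2\le C\int_{N_s}(u_n')^2\,d\mu_n .
$$
Sum this over disjoint annuli between the radii $r$ and $R$. By (C.4), for small $r$,
$$
\limsup_n\operatorname*{osc}_{B(z,r)}u_n\le C\big(\log(R/r)\big)^{-1/2}.
$$
The Arzelà–Ascoli argument now applies. $\square$

**Lemma C.2.** *Let $G$ be convex and open with $\overline G\subset O$, and let $Lh=0$ in $O$. There are functions $h_n$, harmonic at the vertices of any given compact subset of $G$ for large $n$, that converge to $h$ locally uniformly in $G$.*

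**Proof.** Subdivide the edges where they cross $\partial G$. Let $h_n$ be harmonic in $G$ and equal to $h$ at the vertices on $\partial G$. On the skeleton, put $v_n:=h_n-h$ in $G$ and $v_n:=0$ elsewhere.

The $v_n$ are uniformly bounded. By Lemma C.1, along a subsequence they converge locally uniformly in $G$ to some $v$, which we extend by zero. By (C.1), a thin neighborhood of $\partial G$ has small $\mu_n$-measure. Hence, for smooth $Y$,
$$
\int v_n\operatorname{tr}(DY\,dA_n)\to\int v\,\operatorname{div}(AY)\,dz.\tag{C.5}
$$

By (C.3),
$$
\int\sigma_n(v_n')^2\,d\mu_n=-\int\sigma_nh'v_n'\,d\mu_n .
$$
So $v_n'$ is bounded in $L^2(\mu_n)$, and replacing $\sigma_n$ by $\sigma$ on the right costs $o(1)$. Now use (C.2) and (C.5) with $Y=\sigma\nabla h$. The right-hand side tends to $\int v\,Lh\,dz=0$, so $v_n'\to0$ in $L^2(\mu_n)$.

Using (C.2) and (C.5) once more gives $\int v\operatorname{div}(AY)\,dz=0$ for every test field $Y$ on $O$. Since $AY$ is an arbitrary test field, $v$ is a.e. constant on $O$. Thus $v=0$, whatever the subsequence. $\square$

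**Lemma C.3.** *Let $O'$ be open with closure in $O$, and let $X^n$ be the walk from a vertex $p_n\to p\in O'$. It can be coupled with a Brownian motion from $\theta(p)$ so that, after a time change, $\theta(X^n)$ stays within $o_P(1)$ of the Brownian motion until the latter leaves $\theta(O')$.*

**Proof.** Take $G\supset\overline{O'}$ as in Lemma C.2, and a small $\varepsilon>0$. Stop the walk at the first time $\nu$ at which $\theta(X^n)$ has moved by $\varepsilon$. Apply Lemma C.2 to the real and imaginary parts of $(\theta-\theta(p))^m$. Optional stopping gives
$$
\mathbb E\big(\theta(X^n_\nu)-\theta(p)\big)^m\to0\qquad(m\ge1).
$$
So the exit point becomes uniform on the circle of radius $\varepsilon$.

This holds for every convergent sequence of starting points in a neighborhood of $\overline{O'}$. By the strong Markov property, any fixed number of successive $\varepsilon$-displacements made in that neighborhood converge jointly to those of Brownian motion. Between two of them, each path moves by at most $\varepsilon+o(1)$. Brownian motion leaves $\theta(O')$ after finitely many displacements. Letting $\varepsilon\to0$ slowly completes the proof. $\square$

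If a path winds around a point and then crosses itself, every uniformly close path contains a loop around that point. Brownian motion does this with positive probability in any annulus that it can reach. It a.s. does so around its starting point at arbitrarily small scales. Lemma C.3 transfers these facts to the walk, and we then say that the walk *closes a loop*.

### C.3. Convergence of the wired tree

Let $D$ be convex and open with $\overline D\subset O$. Subdivide the edges on $\partial D$, keep the part of the skeleton inside $D$, and merge the boundary vertices. The spanning tree of this network is the *wired tree*.

Let $a_k^n\to a_k$ be vertices and put $S_0^n:=\partial D$. Let $\beta_k^n$ be the branch from $a_k^n$ to $S^n_{k-1}$, and put $S_k^n:=S^n_{k-1}\cup\beta_k^n$. Let $\beta_k$ and $S_k$ be the objects of Section 3.2 for the metric $D^2\phi$.

**Lemma C.4.** *We have $(\beta_k^n)_k\Rightarrow(\beta_k)_k$. In a coupling where the convergence is almost sure, there are, for each $k$ and large $n$, continuous surjections $t_n:S_k\to S_k^n$ converging uniformly to the identity.*

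**Proof.** We work in the chart $\theta$ and use induction on $k$. Assume that the first $k-1$ branches converge a.s., with maps $t_n$ on $S_{k-1}$.

Nearby points of $S^n_{k-1}$ have nearby preimages in the locally connected continuum $S_{k-1}$. They are therefore joined by a small path in $S^n_{k-1}$, uniformly in $n$.

Let $\chi_n$ and $\chi$ be the conformal maps of the unit disc onto $D\setminus S^n_{k-1}$ and $D\setminus S_{k-1}$ that send $0$ to $a_k^n$ and $a_k$, with positive derivative there. The kernel theorem and this uniform local connectedness imply that $\chi_n\to\chi$ uniformly on the closed disc (Pommerenke 1992, Corollary 2.4).

Couple the walk from $a^n_k$ with Brownian motion by Lemma C.3. Just after hitting $S_{k-1}$, the Brownian motion closes small loops around the hitting point. The corresponding loops of the walk must meet the connected set $S^n_{k-1}$. So the walk stopped on $S^n_{k-1}$ converges to the Brownian motion stopped on $S_{k-1}$.

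The same is true of their images under $\chi_n^{-1}$ and $\chi^{-1}$. Indeed, these maps converge locally uniformly, and by Wolff's lemma they send curves of small diameter to curves of uniformly small diameter. By conformal invariance of Brownian motion, (YY) applies to the image networks. Mapping back by $\chi_n$ and using (T1), we find that the conditional law of $\beta^n_k$ converges to that of $\beta_k$.

Finally, the arc $\beta_k$ meets $S_{k-1}$ only at its endpoint $q$. Extend $t_n$ by mapping $\beta_k$ onto $\beta^n_k$, followed by a small path in $S^n_{k-1}$ that ends at $t_n(q)$. $\square$

### C.4. Two estimates

**Lemma C.5.** *Let $\phi(z)=|z|^2/2$ and $O=B(0,2R)$. Consider networks that coincide with the skeleton on a neighborhood of $\overline B(0,R)$. In each, take two vertices outside $B(0,R)$. The upper limit of the probability that the tree path between them visits $B(0,r)$ is at most $C(r/R)^c$, where $C,c>0$ are absolute constants.*

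**Proof.** By (T1), the path is the loop-erasure of a walk from the first vertex to the second, which we call $q$. Suppose that the walk visits $B(0,r)$. At its last visit, the current loop-erased path has an initial part $\eta$ that crosses from outside $B(0,R)$ to its first vertex in $B(0,r)$.

If the remaining walk closes a loop around $0$ in the annulus between these discs, then it meets $\eta$. All visits to $B(0,r)$ are then erased.

The remaining walk is the $h$-transform for $h(v):=\mathbb P_v(\text{hit }q\text{ before }B(0,r))$. Fix $s\in[4r,R/4]$, and let $v,w$ be vertices in $\{s/2<|z|<2s\}$ with $h(v)>0$. By the maximum principle, there is a path from $v$ to $q$ on which $h\ge h(v)$.

For large $n$, with probability at least an absolute constant $c_0$, the ordinary walk from $w$ closes a loop in $\{2s<|z|<3s\}$ before leaving $\{s/4<|z|<4s\}$. It then hits that path. Hence $h(w)\ge c_0h(v)$.

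It follows that the $h$-transform, on first reaching radius $s$, closes a loop around $0$ before leaving $\{s/2<|z|<2s\}$ with probability bounded below by an absolute constant. Apply this successively with $s=4r,16r,\dots$ $\square$

The next proof follows the net argument of Schramm (2000).

**Lemma C.6.** *Suppose that, on a neighborhood of $\overline D$, the subgradients of $\Phi_n$ are within $\delta_n=n^{-\gamma}$ of $\nabla\phi$, with $\gamma>0$. Suppose also that the number of vertices in $\overline D$ is bounded by a power of $n$. Then, for each $\varepsilon>0$, there is a $k$ with the following property. For large $n$, with probability at least $1-\varepsilon$, every branch of the wired tree reaches $S_k^n$ before moving a distance $\varepsilon$.*

**Proof.** We first claim that there is an $M\ge2\lambda$ for which the following holds. If $n\ge M$ and $M\delta_n\le r\le1/M$, the walk from any vertex $v\in\overline D$ closes a loop around $B(v,r)$ before leaving $B(v,3r)$, with probability at least $1/M$.

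Otherwise, take counterexamples with $M\to\infty$ and $v$ convergent. The functions
$$
z\mapsto r^{-2}\big\{\Phi_n(v+rz)-\Phi_n(v)-r\langle\nabla\phi(v),z\rangle\big\}
$$
have the same conductances as $\Phi_n$ and satisfy (A) with a quadratic limit. This contradicts Lemma C.3.

Put $r_m:=2^{-m}$ for $m_0\le m\le m_1$, where $m_1$ is the last index with $r_m\ge M\delta_n$. Choose increasing sets $N_m$ of vertices that are $r_m$-dense in $\overline D$. Take $N_{m_0}=\{a_1^n,\dots,a_k^n\}$ for a suitable fixed $k$, and add at most $Cr_m^{-2}$ vertices at step $m$. Let $N_{m_1+1}$ contain all the vertices.

The union of $\partial D$ and the branches from $N_m$ is connected and meets every $B(v,r_m)$. For large $m_0$, a walk that closes one of the above loops must therefore hit this union. Each attempt moves the walk by at most $4r_m$. By (T1), the branch from a given vertex moves a distance $\sqrt{r_m}$ before joining the union with probability at most $C\exp(-c/\sqrt{r_m})$.

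Sum this bound over $N_{m+1}\setminus N_m$ and over $m$. The total is at most
$$
C\sum_{m\ge m_0}4^m e^{-c2^{m/2}}+n^Ce^{-cn^{\gamma/2}}.
$$
Outside these events, every branch reaches $S^n_k$ within distance $\sum_{m\ge m_0}\sqrt{r_m}$. It remains to take $m_0$ large. $\square$

## Appendix D. Proofs for Section 3

In the proofs of the two theorems we condition on $\psi$ and on the grid. Their hypotheses on $\psi$ hold in probability. Passing to subsequences, we may assume that they hold almost surely, and apply Appendix C to the conditional laws.

### D.1. Proof of Proposition 3.1

By Theorem 2.1, $g_{\pi_0(i)}\in\partial\phi_n(Z_i)$.

(i) Work on the almost sure event that the empirical distributions of the sample converge to $\mathrm P$. The functions $\phi_n-\phi_n(x)$ are convex and 1-Lipschitz. From any subsequence, extract a further one along which they converge locally uniformly to some $\tilde\phi$, and along which the empirical law of the pairs $(Z_i,g_{\pi_0(i)})$ converges.

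The limit law couples $\mathrm P$ with $\mathrm U_2$ and is supported in $\partial\tilde\phi$. By the uniqueness theorem of McCann (1995), $\nabla\tilde\phi=\mathbf F_\pm$ holds $\mathrm P$-a.e. It thus holds Lebesgue-a.e. on a disc around $x$ where $f>0$.

So the supremum $\eta_n$ of $|\phi_n-\phi_n(x)-\phi+\phi(x)|$ on this disc tends to zero a.s. Choose $r_n\to0$ with $\eta_n/r_n^2\to0$ in probability. Then (3.1) follows from the expansion of $\phi$ at $x$.

(ii) By convexity, the expansion of $\phi$ gives $\mathbf F_\pm(x+z)=\mathbf F_\pm(x)+Hz+o(|z|)$. Hence, on bounded sets, the function in (3.1) has a subgradient $Hz_i+o_P(1)$ at each point $z_i=(Z_i-x)/\rho_n$. These points become dense because $n\rho_n^2\to\infty$.

By monotonicity, all its subgradients are then locally bounded. Every subsequential limit vanishes at $0$ and has $Hz$ as a subgradient at each $z$. This is (3.1). $\square$

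### D.2. Proof of Theorem 3.1

Let $x$ be regular and $\rho_n$ admissible. Change coordinates by
$$
z\mapsto M_n(z),\qquad g\mapsto\rho_n^{-1}H^{-1/2}(g-\mathbf F_\pm(x)).
$$
This does not affect any optimal assignment, and Theorem 2.1 applies in the new coordinates. There, up to an additive constant, $\phi_n\to|z|^2/2$ locally uniformly. The same therefore holds for the Legendre transform $\Phi_n:=\phi_n^*$.

On bounded sets, for large $n$, the vertices of the skeleton of $\Phi_n$ are gridpoints. Its edges are the segments $[g_k,g_l]$ dual to the walls, and the gradient jump across $[g_k,g_l]$ has norm $|W_{kl}|$.

Each wall lies within $o(1)$ of its dual edge, locally uniformly, and $f$ is continuous and positive at $x$. So the conductances (2.1), multiplied by a common constant, satisfy (A) in every disc with $\sigma=1$. We may thus study paths of $T_n$, drawn on this skeleton, in place of intervals. The vertex $a^n:=g_{j(x)}$ tends to $0$. For fixed $y\neq x$, the vertex $g_{j(y)}$ leaves every bounded set.

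*Part (iii).* The vertex $b^n:=g_{j(y_n)}$ tends to $b$. Consider the wired tree in $B(0,R)$, with $a_1=0$ and $a_2=b$. By (T2), we may assume that it is contained in $T_n$.

By Beurling's estimate, $\beta_2$ ends on $\beta_1$ inside the open disc, except with probability at most $C(|b|/R)^{1/2}$. On this event, let $\Gamma_R$ be the arc from $0$ to $b$ in $\beta_1\cup\beta_2$. In the coupling of Lemma C.4, the two discrete branches then merge for large $n$. The resulting path is the path from $a^n$ to $b^n$ in $T_n$. It converges to $\Gamma_R$, because $\beta_1$ is simple.

The laws of these paths thus come asymptotically within Prokhorov distance $C(|b|/R)^{1/2}$ of a fixed law, for every $R$. So they converge. The limit dominates the law of $\Gamma_R$ restricted to the above event, for every $R$. It is therefore carried by simple arcs of dimension $5/4$. The same argument applies to the square lattice and gives the same limit.

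*Part (ii).* Take $r$ large, $|b|=r^2$ and $R=r^3$. Consider four paths:

1. from $a^n$ to $g_{j(y)}$ in $T_n$;
2. from $a^n$ to $b^n$ in $T_n$;
3. from $a^n$ to $b^n$ in the wired tree;
4. from $a^n$ to the boundary in the wired tree.

In a tree, the symmetric difference of two paths from the same vertex is the path between their other ends. Apply Lemma C.5 with outer radius $r^2/2$. It shows that paths 1 and 2 agree in $B(0,r)$, and so do paths 3 and 4, except with asymptotic probability at most $Cr^{-c}$. By the preceding argument, paths 2 and 3 coincide except with asymptotic probability at most $Cr^{-1/2}$.

Path 4 converges to radial SLE$_2$ in $B(0,r^3)$. Two sets that agree in $B(0,r)$ and both leave it are at spherical Hausdorff distance $O(1/r)$. Letting $r\to\infty$ proves (ii).

*Part (i).* Now let $x,y$ be arbitrary, and let $z\notin\{x,y\}$ be regular. Rescale around $z$ along an admissible sequence $\rho_n$. Both ends of the tree path leave every bounded set. By Lemma C.5, the probability that $I_n(x,y)$ meets $B(z,\rho_n)$ tends to zero. Proposition 3.1(i) and a diagonal argument give
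$$
\lim_{\rho\to0}\limsup_n\ \mathbb P\big(I_n(x,y)\cap B(z,\rho)\ne\emptyset\big)=0 .
$$
Let $I_n^\rho$ be the $\rho$-neighborhood of $I_n(x,y)$. Integrating with respect to $\mathrm P(dz)$ gives $\lim_{\rho\to0}\limsup_n\mathbb E\,\mathrm P(I_n^\rho)=0$.

Once the empirical distribution of the sample is within Prokhorov distance $\rho$ of $\mathrm P$, we have $\#I_n(x,y)/n\le \mathrm P(I_n^\rho)+\rho$. This proves (i). $\square$

### D.3. Proof of Theorem 3.2

On $\overline\Omega$, $\det D^2\phi$ is a positive constant. So $D^2\phi$ is uniformly positive definite on a convex neighborhood $O$ of $\overline\Omega$. Also, $\nabla\phi$ maps $\overline\Omega$ onto $\overline{\Omega'}$.

*Step 1: a polynomial rate.* On $\overline\Omega\times\overline{\Omega'}$, the quantity $\phi(z)+\phi^*(g)-\langle z,g\rangle$ is comparable to $|g-\nabla\phi(z)|^2$. Its sum over matched pairs is minimized by $\pi_0$. Therefore
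$$
\frac1n\sum_i|g_{\pi_0(i)}-\nabla\phi(Z_i)|^2\le C\,W_2^2\Big(\frac1n\sum_i\delta_{\nabla\phi(Z_i)},\ \frac1n\sum_{j\ge1}\delta_{g_j}\Big).
$$
The $\nabla\phi(Z_i)$ are i.i.d. uniform on $\Omega'$. So, for a small $\gamma>0$, the right-hand side is at most $n^{-5\gamma}$ with probability tending to one.

Put $r:=n^{-\gamma}$, and call $Z_i$ *good* if $|g_{\pi_0(i)}-\nabla\phi(Z_i)|\le r$. At most $n^{1-3\gamma}$ observations are not good. By a binomial bound, with probability tending to one, each disc of radius $r$ centered in $\overline\Omega$ contains at least $cn^{1-2\gamma}$ observations. It therefore contains a good one.

For two good observations within $3r$ of each other, the subgradient inequality shows that the values of $\phi_n-\phi$ differ by at most $Cr^2$. Chain such observations along segments, and recall that $\phi_n$ and $\phi$ are uniformly Lipschitz. After adding a constant to $\phi_n$, we obtain
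$$
\sup_{\overline\Omega}|\phi_n-\phi|\le\eta_n:=Cn^{-\gamma}.
$$

*Step 2: extension beyond $\Omega$.* Each affine piece $\ell$ of $\phi_n$ has slope $\nabla\phi(z_\ell)$ for some $z_\ell\in\overline\Omega$. The concave function $\ell-\phi$ is maximal on $O$ at $z_\ell$. Hence $\phi_n\le\phi+\eta_n$ throughout $O$.

Let $\Phi_n$ be the maximum of $\phi_n$ and of the tangent planes to $\phi-2\eta_n$ at the points of a sufficiently fine finite net of $O$. Then $\Phi_n=\phi_n$ near $\overline\Omega$, and $|\Phi_n-\phi|\le3\eta_n$ on $O$. By convexity, the subgradients of $\Phi_n$ are within $C\sqrt{\eta_n}$ of $\nabla\phi$ on compact subsets of $O$.

For each edge meeting $O$, let $\sigma_e$ be the value of $\sigma$ at one of its points, chosen in $\overline\Omega$ when possible. Then (A) and the hypotheses of Lemma C.6 hold with $D=\Omega$.

*Step 3: the empty walls.* The skeleton in $\Omega$, with its boundary merged, has the convex sets $C_j\cap\Omega$ as faces. It is the planar dual of the network (2.1). For $e=W_{kl}\cap\Omega$,
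$$
\frac1{w_{kl}}=\operatorname{area}(\Omega)\,\frac{|g_k-g_l|}{|e|}=\operatorname{area}(\Omega)\,\frac{\kappa_e}{|e|}.
$$
This is a constant multiple of $c_e$, because $\sigma$ is constant on $\overline\Omega$. By Theorem 2.1 and (T3), the walls without an observation form the wired tree of Appendix C.3. Part (i) now follows from Lemma C.4.

*Step 4: the intervals.* Fix a pair $x,y$; finitely many pairs are handled simultaneously in the same way. The line $\gamma_n(x,y)$ stays in $\Omega$ and meets the skeleton only in occupied walls. It therefore avoids every $S^n_k$. Its Hausdorff distance from $I_n(x,y)$ tends to zero.

Let $G_{n,m}$ be the event of Lemma C.6 for $\varepsilon=2^{-m}$, with corresponding index $k_m$. Pass to a subsequence and a Skorokhod coupling in which the branches, the indicators of the $G_{n,m}$, and $I_n(x,y)$ all converge a.s. Call the last limit $I$. It suffices to show that $I=\Gamma(x,y)$.

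We first show that $I\subset\Gamma(x,y)$. Take $Z_i\in I_n(x,y)$. Its wall closes a cycle in the wired tree, and by duality this cycle separates $x$ from $y$. On $G_{n,m}$, for large $n$, the cycle is contained in $S^n_{k_m}\cup\overline B(Z_i,2^{1-m})$. So this set meets every path from $x$ to $y$.

That property passes to Hausdorff limits. By the Borel–Cantelli lemma, a.s. for all large $m$, the event $G_{n,m}$ holds for all large $n$. Hence every point of $I$ belongs to $\Gamma(x,y)$.

For the converse we use the criterion of Eilenberg (1936). A compact set $E$ avoiding $x$ and $y$ separates them if and only if $q(z):=(z-x)/(z-y)$ has no continuous logarithm on $E$.

Clearly $x,y\in I$. Let $p\in\Gamma(x,y)\setminus\{x,y\}$, and take $\varepsilon$ so small that $x,y\notin\overline B(p,2\varepsilon)$. For some $k$, the set $E:=S_k\cup\overline B(p,\varepsilon)$ separates $x$ from $y$, and a.s. it contains neither of them.

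Apply Tietze's theorem to $t_n-\mathrm{id}$, with $t_n$ as in Lemma C.4. This extends $t_n$ to a continuous map
$$
t_n:E\to E_n:=S^n_k\cup\overline B(p,2\varepsilon)
$$
that still converges uniformly to the identity. A logarithm of $q$ on $E_n$ would give one of $q\circ t_n$ on $E$. Since $q/(q\circ t_n)\to1$ uniformly, for large $n$ it would also give one of $q$ on $E$, which is impossible.

So $E_n$ separates $x$ from $y$. As $\gamma_n(x,y)$ avoids $S^n_k$, it must meet $\overline B(p,2\varepsilon)$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives $p\in I$. $\square$
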